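# ADMM-based Linear MPC without Strict Feasibility: Nearly Maximal Regions of Attraction for Every Constraint Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for suboptimal model predictive control (MPC) normally place the target strictly inside the constraints. This paper removes that requirement for disturbance-free linear systems with polytopic constraints. Let $\mathcal S$ be the set of all states from which a given linear output can be driven to zero within the constraints. For every compact subset of the relative interior of $\mathcal S$, we prove that there is a finite-horizon MPC, posed as a second-order cone program, that works with a fixed number of iterations of the alternating direction method of multipliers (ADMM) per time step. It is recursively feasible, drives the output to zero exponentially, and attains the infinite-horizon optimal cost up to a prescribed tolerance. No stabilizability, interior equilibrium or constraint qualification is assumed. Each ADMM iteration contains an exact projection onto the feasible set. The iteration count sufficient for convergence is explicit, while the horizon and the terminal set are shown to exist without an a priori size bound. Examples show that polytopic terminal sets do not suffice and that the result fails for general convex constraints.

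## 1 Introduction

A real-time MPC implementation stops its solver after finitely many iterations, so its guarantees must concern the combined dynamics of plant and optimizer [1]–[3]. Srikanthan, Karapetyan, Kumar and Matni [4] give such guarantees for an ADMM scheme that alternates between an unconstrained quadratic problem and a projection onto the constraints. With enough iterations, their scheme is recursively feasible and locally asymptotically stable, even if constraints become active during the transient.

Constraints often remain active at the target: a valve closes, a buffer empties, a vehicle docks. The standing assumption of [4] allows this, since it asks only that the constraint polytopes contain the origin. However, the region of attraction (ROA) in [4] is built from an ellipsoid on which the unconstrained optimal feedback is admissible, and no such ellipsoid need exist. The scheme itself can then lose feasibility for every horizon (Section 5). This raises a basic question. *If a target can be approached within the constraints at all, can a predictive controller with a finite horizon and a fixed iteration count approach it?*

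For a stabilizable plant with the origin in the interior of the constraints, invariant polytopes and long horizons recover the interior of the maximal domain [5]–[7]. For boundary setpoints, there are methods that restrict the predicted tail to the active constraints [8], cost bounds for active input constraints [9], and results for positive systems on graphs [10]. Stabilizability results for convex processes use strictness or domain conditions [11], [12]. Under strictness, [11] also provides exponential-polynomial trajectories. Standard tracking schemes use a strictly admissible steady-state motion [13], [14]. Recent work on linear constraint loops [15], [16] decides whether some infinite trajectory exists, with the initial state left free. To our knowledge, none of these results answers the question for general polytopic constraints.

We answer it affirmatively, in the absence of disturbances, on compact subsets of the relative interior of the maximal domain. Our contributions are the following.

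1. Every admissible trajectory whose output tends to zero can be approximated by admissible, eventually exponential-polynomial trajectories whose outputs decay exponentially (Theorem 1).
2. Every such compact set lies in the feasible set of an MPC with a second-order cone representable terminal set (Theorem 2). In particular, control invariant sets of this type exhaust the relative interior of the maximal control invariant set of any linear system in any polytope.
3. For this MPC, the ADMM iteration of [4] is recursively feasible for every iteration count. Above an explicit count it gives exponential convergence from every optimizer initialization (Theorems 3 and 4).

Unlike [4], we use a terminal constraint and slowly increasing stage weights. In return, the iteration bound does not involve the Lipschitz constant of the MPC solution. That constant is evaluated in [4] only without state constraints, and is NP-hard to compute for general parametric quadratic programs [17].

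Several ingredients are borrowed. Autonomous linear systems have been used to generate predictions and invariant sets in [18], [19]. The use of feasible iterates in stability proofs goes back to [20], and the ADMM contraction factor is that of [21]. The proof of Theorem 1 uses Pringsheim-type arguments, Bochner–Fejér kernels, and the variation estimate for rational functions from [22]. A related positivity theorem for modules of polynomials appears in [23].

**Notation:** The relative interior is denoted by $\operatorname{ri}$, the unit circle by $\mathbb T$, and the shift by $(\sigma y)_t=y_{t+1}$. We write $\|x\|_M^2=x^\top Mx$, and $\lambda^\pm(M)$ for the extreme eigenvalues of $M$. For a sequence, $\|y\|_2^2=\sum_t\|y_t\|^2$. A set is *SOC-representable* if it is a projection of a set defined by finitely many second-order cone constraints. A sequence is *Bohl* if its generating function is rational. Equivalently, it eventually equals a finite linear combination of terms $t^i\lambda^t$ with $\lambda\in\mathbb C$.

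## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad e_t=Cx_t+Du_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and regulated output $e_t$. A trajectory $w_t=(x_t,u_t)$ is *admissible* if $w_t\in\mathcal Z$ for all $t\ge0$. We make one assumption.

**Assumption 1.** The set $\mathcal Z=\{w\mid Gw\le b\}$ is a bounded polyhedron.

Let $\mathcal S$ be the set of initial states of admissible trajectories with $e_t\to0$. No controller can have a larger ROA. Let $V_\infty(x)\in[0,\infty]$ be the infimum of $\|e\|_2^2$ over admissible trajectories from $x$. Both $\mathcal S$ and $V_\infty$ are convex. The formulation contains three problems.

- **Regulation.** With $\mathcal Z=\mathcal X\times\mathcal U$ and $e=(Q^{1/2}x,R^{1/2}u)$, where $Q,R\succ0$, we recover the setting of [4]. The origin may lie on any face of $\mathcal Z$.
- **Tracking.** A bounded reference generated by a linear exosystem is included in $x$, and $e$ is the tracking error. The set $\mathcal S$ then consists of plant-exosystem states.
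- **Invariance.** With $C=0$ and $D=0$, the set $\mathcal S$ is the maximal control invariant set.

Beyond the horizon, predictions will follow an auxiliary system $\omega^+=F\omega$ with output $w=H\omega$. Write $H\omega=(H_x\omega,H_u\omega)$ and $H_e=[C\ D]H$.

**Definition 1.** *Terminal ingredients* are matrices $F$, $H$, $P\succeq0$, a compact convex set $\Omega$ and a number $\theta>1$ such that
$$[A\ B]H=H_xF,\qquad F\Omega\subseteq\Omega,\qquad H\Omega\subseteq\mathcal Z,\qquad P=H_e^\top H_e+\theta F^\top PF.\tag{2}$$

For a horizon $N\ge1$ and a plan $\boldsymbol r=(\xi_0,\nu_0,\dots,\nu_{N-1},\omega)$, define $\xi_{i+1}=A\xi_i+B\nu_i$. The optimal control problem is
$$V_N(x)=\min_{\boldsymbol r\in\mathcal W(x)}J(\boldsymbol r),\qquad J(\boldsymbol r)=\sum_{i=0}^{N-1}\theta^i\|C\xi_i+D\nu_i\|^2+\theta^N\|\omega\|_P^2,\tag{3}$$
where
$$\mathcal W(x)=\{\boldsymbol r\mid \xi_0=x,\ (\xi_i,\nu_i)\in\mathcal Z\text{ for }i<N,\ \xi_N=H_x\omega,\ \omega\in\Omega\}.$$
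The set $\mathcal W(x)$ is compact and convex. We put $\mathcal X_N=\{x\mid\mathcal W(x)\ne\emptyset\}$ and $\psi=\sqrt{V_N}$.

### 2.1 Suboptimal ADMM-MPC

Factor the cost as $J(\boldsymbol r)=\|E\boldsymbol r\|_M^2$, where $M\succ0$ and $E$ has orthonormal rows. If $J\equiv0$, the controller may choose any feasible plan and all claims about the output are trivial. Otherwise, for $\rho>0$ and $\alpha\in(0,2)$, we iterate
$$\begin{aligned}
\boldsymbol u^{k+1}&=\arg\min_{\boldsymbol u}\ \|\boldsymbol u\|_M^2+\tfrac\rho2\|\boldsymbol u-E\boldsymbol r^k+\boldsymbol v^k\|^2,\\
\boldsymbol r^{k+1}&\in\arg\min_{\boldsymbol r\in\mathcal W(x)}\|\alpha\boldsymbol u^{k+1}+(1-\alpha)E\boldsymbol r^k+\boldsymbol v^k-E\boldsymbol r\|^2,\\
\boldsymbol v^{k+1}&=\boldsymbol v^k+\alpha\boldsymbol u^{k+1}+(1-\alpha)E\boldsymbol r^k-E\boldsymbol r^{k+1}.
\end{aligned}\tag{4}$$
For $E=I$ this is the splitting of [4]. As in the state-constrained case there, the second step involves the prediction model and is solved exactly.

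Let $\mathcal T(\cdot\,;x)$ denote one pass of (4), acting on $\varphi=(E\boldsymbol r,\boldsymbol v)$. With $\ell$ iterations per time step, the system-optimizer dynamics are
$$\varphi_t=\mathcal T^\ell(\varphi_{t-1};x_t),\qquad x_{t+1}=Ax_t+Bu_t,\tag{5}$$
where $u_t$ is the first input of the last computed plan $\boldsymbol r_t$.

Let $\boldsymbol u^\star(x)$ minimize $\|\cdot\|_M$ over $E\mathcal W(x)$. Define
$$\varphi^\star(x)=\big(\boldsymbol u^\star(x),-2M\boldsymbol u^\star(x)/\rho\big),\qquad \|(\boldsymbol p,\boldsymbol v)\|_*=\sqrt{\lambda^+(M)}\,\max\{\|\boldsymbol p+\boldsymbol v\|,\|\boldsymbol p-\boldsymbol v\|\}.$$

**Proposition 1** (cf. [21]). *Let $S=(\rho I-2M)(\rho I+2M)^{-1}$ and $\tau=1-\frac\alpha2+\frac\alpha2\|S\|\in(0,1)$. For all $x\in\mathcal X_N$ and all $\varphi$,*
$$\|\mathcal T(\varphi;x)-\varphi^\star(x)\|_*\le\tau\|\varphi-\varphi^\star(x)\|_*.$$

*Proof.* Put $s=E\boldsymbol r+\boldsymbol v$ and $q=E\boldsymbol r-\boldsymbol v$, and let $\Pi$ be the projection onto $E\mathcal W(x)$. Then (4) reads
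$$s^+=(1-\tfrac\alpha2)s+\tfrac\alpha2Sq,\qquad q^+=(2\Pi-I)(s^+).$$
The map $2\Pi-I$ is nonexpansive, and $\varphi^\star(x)$ is a fixed point by the optimality of $\boldsymbol u^\star(x)$. ∎

## 3 Properties of the Optimal MPC

The main difficulty is to find terminal ingredients with a large feasible set. Different constraint slacks may be forced to vanish at different rates, while other parts of the trajectory keep oscillating. The following theorem, proved in the appendices, shows that finitely many modes can reproduce what is needed.

**Theorem 1.** *Let Assumption 1 hold, and let $w$ be admissible with $e_t\to0$. There are admissible Bohl trajectories $w^{(k)}$, each with exponentially decaying output, such that $w^{(k)}_t\to w_t$ for every $t$. If $\|e\|_2<\infty$, they can be chosen so that also $\|e^{(k)}-e\|_2\to0$.*

To pass from trajectories to invariant sets, we separate decay from oscillation. A bounded real Bohl sequence eventually equals
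$$\sum_{a=1}^k g_a(t)f_a(t),\qquad f_a\in\mathcal F.\tag{6}$$
Here $g_1\equiv1$, and $g_2,\dots,g_k$ list the sequences $\binom ti\lambda^t$ in order of decreasing growth, for $0\le i\le i_0$ and $\lambda$ in a finite subset of $(0,1)$. The space $\mathcal F$ consists of the real sequences in the span of $\zeta^t$, with $\zeta$ in a finite, conjugation-symmetric subset of $\mathbb T$ containing $1$.

The coefficients $f_a$ are unique, and we call the first nonzero one *leading*. The powers of $\sigma$ on $\mathcal F$ are dense in a compact group $\mathcal G$, which preserves constants and the supremum norm.

Call an admissible Bohl trajectory *strict* if each component of $b-Gw_t$ either vanishes eventually or has a leading coefficient bounded below by a positive constant.

**Lemma 1.** *The trajectories in Theorem 1 can be chosen strict.*

*Proof.* Let $f$ be the leading coefficient of a slack of an admissible Bohl trajectory $w$. Then $\liminf_t f(t)\ge0$. Since $\sigma^t$ returns arbitrarily close to the identity on $\mathcal F$, we have $f\ge0$.

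Let $d=\dim\mathcal F$. By the Vandermonde determinant, $\sum_{j<d}|f(j)|$ is a norm on $\mathcal F$. It is bounded below on the compact orbit $\mathcal Gf$, so $\inf_t\sum_{j<d}f(t+j)>0$. Hence, for $0<\delta<1$, the admissible trajectory
$$(1-\delta)w+\frac\delta d\sum_{j<d}\sigma^jw$$
is strict. Letting $\delta\to0$ preserves both convergence statements. ∎

**Lemma 2.** *Let $w^1,\dots,w^q$ be strict Bohl trajectories with exponentially decaying outputs. There are $F$, $H$ and a compact SOC-representable set $\Omega$ satisfying the first three conditions in (2), such that $\|H_eF^t\|$ decays exponentially. Moreover, for some $N\ge1$ and $\bar\omega^1,\dots,\bar\omega^q\in\Omega$,*
$$w^j_{N+t}=HF^t\bar\omega^j\qquad(t\ge0).$$

*Proof.* Use a common expansion (6) for all trajectories.

*Decay.* Let $\lambda_a$ be the base of $g_a$, and put $g_a=0$ for $a>k$. Then $\sigma g_a=\lambda_a(g_a+\epsilon_ag_{a+1})$, where $\epsilon_a=1$ if $a<k$ and $\lambda_{a+1}=\lambda_a$, and $\epsilon_a=0$ otherwise. For $L>0$ define
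$$h_a=g_a-Lg_{a+1},\qquad\text{so that}\qquad g_a=\sum_{a'\ge a}L^{a'-a}h_{a'}.$$
We have $\sigma h_k=\lambda_kh_k$ and, for $a<k$,
$$\sigma h_a=\lambda_ah_a+\lambda_{a+1}\epsilon_{a+1}h_{a+1}+\big[\lambda_a\epsilon_a+L(\lambda_a-\lambda_{a+1})-\lambda_{a+1}\epsilon_{a+1}\big]g_{a+1}.$$
For large $L$ the bracket is nonnegative, so each $\sigma h_a$ is a nonnegative combination of $h_1,\dots,h_k$.

A slack $\sum_ag_af_a$ equals $\sum_ah_af'_a$ with $f'_a=\sum_{a'\le a}L^{a-a'}f_{a'}$. By strictness, for large $L$ each $f'_a$ is either zero or uniformly positive. Fix such an $L$.

*Oscillation.* Collect all nonzero $f'_a$ in a finite set $\mathcal F_+$, and add to it a basis of $\mathcal F$ made of uniformly positive sequences. Choose $0<\delta<c_0$ with $|f-c_0|\le c_0-\delta$ for all $f\in\mathcal F_+$. For a linear functional $\pi$ on $\mathcal F$, define
$$\|\pi\|_{f,p}=\Big(\int_{\mathcal G}|\pi(O(f-c_0))|^p\,dO\Big)^{1/p},$$
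using the Haar probability measure.

For fixed $f$ these seminorms have a common kernel, and they increase to the maximum over $\mathcal G$ as $p\to\infty$. Dini's theorem on the unit sphere of the quotient gives an even $p$ such that
$$|\pi(f-c_0)|\le\frac{c_0}{c_0-\delta}\|\pi\|_{f,p}\qquad\text{for all }\pi\text{ and all }f\in\mathcal F_+.$$
Consider the convex cone
$$\mathcal Q=\{\pi\mid\|\pi\|_{f,p}\le(c_0-\delta)\pi(1)\text{ for all }f\in\mathcal F_+\}.$$
It contains every evaluation $f\mapsto f(t)$ and is invariant under $\pi\mapsto\pi\circ\sigma$. Its elements satisfy
$$0\le\pi(f)\le2c_0\pi(1)\qquad(f\in\mathcal F_+).\tag{7}$$
By Carathéodory's theorem, $\|\pi\|_{f,p}^p$ is a finite sum of $p$-th powers of linear forms. Thus $\mathcal Q$ is defined by finitely many $p$-norm inequalities, which are SOC-representable [24].

*The generator.* Let $\mathcal E=\bigoplus_ah_a\mathcal F$, a shift-invariant space. Let $\hat w^j\in\mathcal E^{n+m}$ be the sequence that eventually equals $w^j$. The state $\omega=(\omega_1,\dots,\omega_q)$ consists of $q$ linear functionals on $\mathcal E$. Set
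$$(F\omega)_j=\omega_j\circ\sigma,\qquad H\omega=\sum_j\omega_j(\hat w^j),$$
$$\Omega=\Big\{\omega\ \Big|\ \omega_j(h_a\,\cdot)\in\mathcal Q\text{ for all }j,a,\quad\sum_j\omega_j(1)=1\Big\}.$$
Each $\hat w^j$ solves (1), which gives $[A\ B]H=H_xF$. The invariance properties of the $h_a$ and of $\mathcal Q$ give $F\Omega\subseteq\Omega$. By (7),
$$b-GH\omega=\sum_j\omega_j(b-G\hat w^j)\ge0\qquad(\omega\in\Omega).$$
Compactness follows from (7) and $1=\sum_aL^{a-1}h_a$. The outputs of the $\hat w^j$ contain only modes of modulus less than one, so $\|H_eF^t\|$ decays exponentially.

Finally, choose $N$ so that all $h_a(N)\ge0$ and $w^j_t=\hat w^j_t$ for $t\ge N$. Let $\bar\omega^j$ be evaluation at $N$ in the $j$-th entry and zero in the others. ∎

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal K\subset\operatorname{ri}\mathcal S$ be compact, and let $\varepsilon>0$. There are a horizon $N$ and terminal ingredients with SOC-representable $\Omega$ such that $\mathcal K\subseteq\mathcal X_N\subseteq\mathcal S$ and*
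$$V_N(x)\le V_\infty(x)+\varepsilon<\infty\qquad(x\in\mathcal K).$$

*Proof.* By Theorem 1, the convex set on which $V_\infty$ is finite is dense in $\mathcal S$. It therefore contains $\operatorname{ri}\mathcal S$, and $V_\infty$ is continuous there.

Around a given $\bar x\in\mathcal K$, take a simplex in $\operatorname{ri}\mathcal S$ that is a relative neighborhood of $\bar x$ and on which $V_\infty$ varies by less than $\varepsilon/4$. Apply Theorem 1 and Lemma 1 to nearly optimal trajectories from its vertices. The new initial states lie in $\mathcal S$ and are arbitrarily close to the vertices. Their convex hull thus contains a relative neighborhood of $\bar x$, at every point $x$ of which all the new costs are below $V_\infty(x)+\varepsilon/2$.

Cover $\mathcal K$ by finitely many such neighborhoods, and apply Lemma 2 to all the trajectories $w^j$ involved. Choose $\theta>1$ so close to one that
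$$P=\sum_{t\ge0}\theta^t(H_eF^t)^\top H_eF^t$$
converges and $\sum_t\theta^t\|e^j_t\|^2\le\|e^j\|_2^2+\varepsilon/2$ for all $j$. Then (2) holds. The plan $(x_0^j,u^j_0,\dots,u^j_{N-1},\bar\omega^j)$ is feasible and has cost $\sum_t\theta^t\|e^j_t\|^2$. Convexity of (3) gives the claims on $\mathcal K$.

Any feasible plan, continued by $HF^t\omega$, is an admissible trajectory with $\sum_t\theta^t\|e_t\|^2\le J(\boldsymbol r)$. Hence $\mathcal X_N\subseteq\mathcal S$. ∎

The usual shift argument applies to every feasible plan, optimal or not.

**Lemma 3.** *If $\boldsymbol r\in\mathcal W(x)$, then $x^+=Ax+B\nu_0\in\mathcal X_N$ and*
$$\theta V_N(x^+)\le J(\boldsymbol r)-\|Cx+D\nu_0\|^2.$$

*Proof.* By (2), the plan $(\xi_1,\nu_1,\dots,\nu_{N-1},H_u\omega,F\omega)$ lies in $\mathcal W(x^+)$, and $\theta$ times its cost equals the right-hand side. ∎

In particular, the set $\mathcal X_N$ of Theorem 2 is control invariant and SOC-representable.

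## 4 Closed-loop Analysis

We now bound the distance between successive optimal solutions by the sum of their norms. This avoids any continuity assumption on $\varphi^\star$. Define
$$c=\sqrt{\frac{\lambda^+(M)}{\lambda^-(M)}}\Big(1+\frac{2\lambda^+(M)}\rho\Big),\qquad\delta_\ell=2c\tau^\ell,\qquad\gamma=\theta^{-1/2}+\delta_\ell,$$
and $a_t=\psi(x_t)+\|\varphi_t-\varphi^\star(x_t)\|_*$.

**Theorem 3.** *Let Assumption 1 hold and fix any terminal ingredients and horizon. For every $\ell\ge1$, $x_0\in\mathcal X_N$ and $\varphi_{-1}$, the closed loop (5) is admissible, remains in $\mathcal X_N$, and satisfies*
$$\|e_t\|\le a_t\le\gamma^ta_0,\qquad a_0\le(1+\delta_\ell)\psi(x_0)+\tau^\ell\|\varphi_{-1}\|_*.$$
*If*
$$\ell>\ell^\star:=\frac{\log\big(2c/(1-\theta^{-1/2})\big)}{\log(1/\tau)},$$
*then $\gamma<1$ and $\|e\|_2^2\le\big(1+2\delta_\ell/(1-\gamma^2)\big)a_0^2$.*

*Proof.* The projection step ensures $\boldsymbol r_t\in\mathcal W(x_t)$, so Lemma 3 gives recursive feasibility. Since $\|E\boldsymbol r_t\|_M\le a_t$, it also gives
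$$\|e_t\|^2+\theta\psi(x_{t+1})^2\le a_t^2.\tag{8}$$
The definition of $\varphi^\star$ yields $\|\varphi^\star(x)\|_*\le c\psi(x)$. By Proposition 1 and (8),
$$\|\varphi_{t+1}-\varphi^\star(x_{t+1})\|_*\le\tau^\ell\big(\|\varphi_t-\varphi^\star(x_t)\|_*+c\psi(x_t)+c\psi(x_{t+1})\big)\le\delta_\ell a_t.$$
Hence $a_{t+1}\le\gamma a_t$. The bound on $a_0$ follows in the same way.

If $\gamma<1$, then $a_{t+1}^2-\psi(x_{t+1})^2\le2\delta_\ell a_t^2$. With (8), this gives $\|e_t\|^2\le a_t^2-a_{t+1}^2+2\delta_\ell a_t^2$. Summing over $t$ proves the cost bound. ∎

Feasibility of $\boldsymbol r_t$ implies $\max\{\|e_t\|,\psi(x_t)\}\le\|\varphi_t\|_*$. Consequently $\|\varphi_t\|_*/c\le a_t\le(2+c)\|\varphi_t\|_*$, and
$$\|e_t\|\le\|\varphi_t\|_*\le c(2+c)\gamma^t\|\varphi_0\|_*.$$
In the regulation problem with $\ell>\ell^\star$, this is exponential stability of the pair $(x_t,\varphi_t)$ on the invariant set where $\varphi_t$ comes from a feasible plan. The first solve enters that set.

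Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *Let Assumption 1 hold, let $\mathcal K\subset\operatorname{ri}\mathcal S$ be compact, and let $\varepsilon>0$. There are a horizon and terminal ingredients for which (3) is a second-order cone program and the following hold for all $\rho>0$ and $\alpha\in(0,2)$.*

1. *For every $\ell\ge1$, $x_0\in\mathcal K$ and $\varphi_{-1}$, the closed loop (5) is recursively feasible and satisfies the constraints.*
2. *If in addition $\ell>\ell^\star$, then $e_t$ and $\varphi_t$ converge to zero exponentially.*
3. *There is an $\ell_\varepsilon$ such that $\|e\|_2^2\le V_\infty(x_0)+\varepsilon$ whenever $\ell\ge\ell_\varepsilon$, $\varphi_{-1}=0$ and $x_0\in\mathcal K$.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$, and then Theorem 3. For $\varphi_{-1}=0$, the cost is at most $V_N(x_0)$ times a factor that is independent of $x_0$ and tends to one as $\ell\to\infty$. Since $V_N$ is bounded on $\mathcal K$, the third claim follows. ∎

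**Remark 1.** Suppose that the data are algebraic and that $\mathcal K\subset\operatorname{ri}\mathcal S$ is a polytope with algebraic vertices. For fixed dimensions, the existence of SOC-representable terminal ingredients with $\mathcal K\subseteq\mathcal X_N$ is a first-order statement over the reals. By Theorem 2, enumerating dimensions and applying quantifier elimination terminates with a design. This search is not practical, but it contrasts with the undecidability of global stability for a given linear MPC [25].

## 5 Examples and Discussion

**A long horizon cannot replace the terminal set.** Consider the stabilizable system
$$x_1^+=2x_1+u,\qquad x_2^+=x_3-u,\qquad x_3^+=0,$$
with $\mathcal X=[-1,1]^3$, $\mathcal U=[0,1]$, $Q=I$ and $R=1$. For $0<h\le1/2$, the state $(-h/8,0,h)$ is interior to $\mathcal S$: from any nearby state, the input $-2x_1$ followed by zeros reaches the origin.

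Take the problem of [4], with Riccati terminal cost, no terminal set, and any horizon. Its optimal cost as a function of the first input $u$ is, up to a constant,
$$u^2+(h-u)^2+v(u-h/4),$$
where $v\ge0$. Choosing zero inputs afterwards shows that $v(s)=O(s^2)$ near zero. The first two terms have negative derivative on $[0,h/4]$, so the optimal input exceeds $h/4$. Then $x_1$ becomes positive and at least doubles at each step until feasibility is lost. The ADMM scheme initialized at the exact solution applies the same first input, so it fails for every horizon and every $\ell$.

**Polytopic terminal sets do not suffice.** Let $x_1^+=x_1/2$, and let $(x_2,x_3)$ be halved and rotated by an irrational multiple of $\pi$. Take $\mathcal X=\{|x_2|\le x_1\le1,\ |x_3|\le1\}$. Then
$$\mathcal S=\{\|(x_2,x_3)\|\le x_1\le1\}.$$
The cone generated by an invariant polytope in $\mathcal X$ meets $\{x_1=1\}$ in a bounded polygon that is mapped into itself by the rotation. The polytope therefore lies on the $x_1$-axis. A polytopic $\Omega$ makes $\mathcal X_N$ an invariant polytope, so Theorem 2 is false for such $\Omega$.

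**Polyhedrality of the constraints is needed.** Let $e=x$, $x_1^+=x_1-x_2$ and $x_2^+=x_2-u$, with the compact convex constraints
$$0\le4x_2\le x_1\le1,\qquad0\le u\le1,\qquad ux_1\ge2x_2^2.$$
Start with $x_2>0$ and put $r=x_2/x_1$. Every admissible step satisfies
$$1/r^+\ge1/r+1/(1-2r).$$
With equality at each step, $\sum_tr_t=\infty$ and the state converges to zero. Thus $\mathcal S$ has nonempty interior. However, every admissible trajectory has $r_t\le1/(t+4)$, and hence $x_{1,t}\ge3x_{1,0}/(t+3)$. Exponential convergence is impossible.

**The generator may need new frequencies.** Let $u\in[-1,1]^3$, and require the pairwise differences of its components to track balanced three-phase sinusoids of amplitude $a$, at a frequency that is an irrational multiple of $\pi$. Tracking is possible exactly when $a\le2$. Steady-state inputs that contain only constants and the reference frequency need three phasors in the unit disk at mutual distance $a$, which forces $a\le\sqrt3$. For $\sqrt3<a<2$, the matrix $F$ must therefore contain frequencies absent from the exosystem. Third-harmonic injection in power converters is a familiar instance.

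## 6 Conclusions

For a disturbance-free linear system in a polytope, ADMM-based MPC with a finite horizon and a fixed iteration count works on any compact subset of the relative interior of the largest possible ROA. It converges exponentially and can be made nearly optimal, with no strict feasibility assumption. Second-order cone constraints suffice for the terminal set, and linear constraints do not. The result makes no claim on the relative boundary of $\mathcal S$ and gives no size bound for the design. Efficient constructions and inexact projections remain to be studied.

## Appendix A: Proof of Theorem 1

Symbols introduced in the appendices are local to them. For a sequence $y=(y_t)_{t\ge0}$ in $\mathbb R^q$, write
$$Y(z)=\sum_ty_tz^t,\qquad\operatorname{rate}(y)=\limsup_t\|y_t\|^{1/t},\qquad|y|_\lambda=\sup_t\lambda^{-t}\|y_t\|.$$
A *behavior* $\mathfrak B$ is the solution space of a system $\sum_{j=0}^\nu R_jy_{t+j}=0$, $t\ge0$. With $R(z)=\sum_jR_jz^{\nu-j}$,
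$$y\in\mathfrak B\iff R(z)Y(z)\text{ is a polynomial of degree less than }\nu.\tag{9}$$

We treat one exponential rate at a time. The next lemma, proved in Appendix B, handles the coordinates of largest rate and leaves a margin for later corrections.

**Lemma 4.** *Let $y\in\mathfrak B$ be nonnegative with $\operatorname{rate}(y)=1$, and suppose that $Y(x)=O((1-x)^{-k})$ as $x\uparrow1$ for some $k$. Let $I$ be the set of coordinates of rate one, and let $\lambda>1$. Then $y$ is a $|\cdot|_\lambda$-limit of sequences $y'=y^{\rm B}+h$, with $y^{\rm B},h\in\mathfrak B$, such that:*

1. *$y^{\rm B}$ is Bohl, and outside $I$ we have $y^{\rm B}=0$ and $h=y$;*
2. *$y'_{i,t}\ge c\mu^t$ for $i\in I$ and $t\ge0$, with $c>0$ and $\mu\in(\operatorname{rate}(h),1)$ depending on $y'$.*

*If $y$ is bounded, one can also ensure that $\operatorname{rate}(y_i')<1$ whenever $y_{i,t}\to0$, and that $\|y_i'-y_i\|_2\to0$ whenever $\|y_i\|_2<\infty$.*

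**Lemma 5.** *Let $y\in\mathfrak B$ satisfy $y_J\ge0$ on a set $J$ of coordinates, and let $\lambda>\operatorname{rate}(y)$. Then $y$ is a $|\cdot|_\lambda$-limit of Bohl sequences $y'\in\mathfrak B$ with $y'_J\ge0$.*

*Proof.* We first eliminate the coordinates outside $J$. Bring their coefficient matrix, viewed as a polynomial in $\sigma$, into Smith form. Unimodular transformations are bounded in $|\cdot|_\lambda$ and preserve Bohl sequences. The system then consists of:

- equations in $y_J$ alone, which define a behavior $\mathfrak B_J$;
- equations $d_j(\sigma)f_j=n_j(\sigma)y_J$ with nonzero scalar polynomials $d_j$;
- free variables.

Decrease $\lambda$ slightly so that no $d_j$ has a root of modulus $\lambda$. Each $d_j(\sigma)$ then has a bounded right inverse, obtained by summing forward or backward for each linear factor. Given a Bohl approximation of $y_J$ in $\mathfrak B_J$, correct the $f_j$ with these inverses and truncate the free variables. The corrected $f_j$ are Bohl because $d_j(\sigma)f_j$ is. This proves the case $J=\emptyset$ and reduces the general case to $y\ge0$.

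We now use induction on $|J|$. Let $r=\operatorname{rate}(y)$. Suppose that $\mathfrak B$ contains a sequence $\mu^tv$ with $r<\mu<\lambda$ and $0\ne v\ge0$. Apply the induction hypothesis in the norm $|\cdot|_\mu$, keeping only the sign constraints where $v_i=0$. Adding a small multiple of $\mu^tv$ restores the others.

Suppose that there is no such sequence. Order the field $\mathbb R(z)$ by the sign as $x\uparrow1/r$, with $1/0=\infty$. A nonzero nonnegative vector in $\ker R$ would, on evaluation, give a sequence of the excluded kind. Stiemke's alternative, which holds over every ordered field, therefore gives a row $\gamma$ in the row space of $R$ with all entries positive. By (9), $\gamma Y$ is rational. Hence each $Y_i(x)$ is bounded by a rational function as $x\uparrow1/r$.

If $r=0$, this and the nonnegativity of the coefficients make $Y$ a polynomial, so $y$ is Bohl. Otherwise rescale $y_t$ by $r^{-t}$ and apply Lemma 4. Since $I\ne\emptyset$, the induction hypothesis applies to $h$, with sign constraints outside $I$. It gives a Bohl $h'\in\mathfrak B$ with $|h'-h|_\mu$ arbitrarily small. Once this error is below $c$, the sequence $y^{\rm B}+h'$ is nonnegative. ∎

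*Proof of Theorem 1.* Introduce a constant sequence $\varrho\equiv1$, the slack $s=\varrho b-Gw$, and the positive and negative parts of $w$ and $e$. Then
$$y=(\varrho,s,w^+,w^-,e^+,e^-)$$
is bounded, nonnegative and of rate one. It lies in the behavior defined by (1), $\sigma\varrho=\varrho$ and $s=\varrho b-Gw$, where $w=w^+-w^-$ and $e=e^+-e^-$.

Apply the bounded case of Lemma 4. Then apply Lemma 5 to $h$ in the norm $|\cdot|_\mu$, with sign constraints outside $I$. Because $\mu<1$, the second approximation preserves the exponential decay of $e^\pm$ and their convergence in $\|\cdot\|_2$. We obtain nonnegative Bohl sequences in the behavior that converge pointwise to $y$. Dividing each by its constant coordinate, which tends to one, gives the required trajectories. ∎

## Appendix B: Proof of Lemma 4

We construct an asymptotic profile $y^\infty$, pass gradually from $y$ to $y^\infty$, and absorb the transition errors in small positive margins.

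**Step 1: Parametrization.** Only the coordinates in $I$ will change, so we write $y,Y$ for $y_I,Y_I$. Let $\mathfrak B_0$ consist of the sequences that lie in $\mathfrak B$ when extended by zero, and let $R_I$ be the corresponding columns of $R$.

By the Smith form, $\ker R_I$ has a real polynomial basis matrix $V$ with a polynomial left inverse $V^L$. Put $Y^0=Y-VV^LY$, which is holomorphic in the unit disk. The function $R_IY$ extends holomorphically beyond the closed disk by (9), and $\mathrm{Id}-VV^L$ is a rational left multiple of $R_I$. Thus $Y^0$ extends meromorphically beyond the closed disk.

Let $\Sigma\subset\mathbb T$ be a finite, conjugation-symmetric set containing $1$, the poles of $Y^0$ on $\mathbb T$, and the zeros on $\mathbb T$ of all nonzero maximal minors of $V$. We will use the following consequence of (9).

**(P)** If $\hat Y$ is meromorphic at $\zeta\in\mathbb T$ and $R_I\hat Y$ is holomorphic there, then the polar part of $\hat Y$ at $\zeta$ generates a possibly complex sequence in $\mathfrak B_0$.

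Indeed, $R_I$ times the polar part has no finite pole and has degree less than $\nu$.

**Step 2: Polynomial orders.** If the full sequence $y$ is bounded, let $I_1$ be the set of $i\in I$ with $(1-x)Y_i(x)\to0$ as $x\uparrow1$. Otherwise let $I_1$ be the set of $i\in I$ with $y_i$ summable. Put $I_0=I\setminus I_1$, and define integers $m_i$ as follows.

- For $i\in I_0$, let $m_i\le0$ be the largest integer with $Y_i(x)=O((1-x)^{m_i-1})$.
- For $i\in I_1$, let $m_i\ge0$ be the least integer with $\sum_tt^{m_i}y_{i,t}=\infty$, if there is one.

Let $I_\infty\subseteq I_1$ be the remaining coordinates, for which all moments are finite. We claim that some polynomial vector $V^\infty$ in the range of $V$ is positive on $I_\infty$ just to the right of $z=1$.

If not, Gordan's alternative over $\mathbb R(z)$, ordered just to the right of $1$, gives a nonzero row $\gamma\ge0$ supported on $I_\infty$ with $\gamma V=0$. After clearing denominators, its nonzero entries are $(z-1)^{n_i}g_i(z)$, with polynomials $g_i$ satisfying $g_i(1)>0$. Let $n=\max n_i$, and write
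$$Y_i=\text{polynomial}+(z-1)^{n-n_i}Y_i^\sharp.$$
The coefficients of $Y_i^\sharp$ are iterated tail sums of $y_i$, so they are nonnegative and summable.

Since $\gamma Y=\gamma Y^0$, the function $\sum_ig_iY_i^\sharp$ is meromorphic beyond the closed disk. It is bounded inside the disk, so its coefficients are $O(\vartheta^t)$ for some $\vartheta<1$. Sum these coefficients from $t$ onward, and put $s_t=\sum_ig_i(1)\sum_{j\ge t}y^\sharp_{i,j}$. For constants $K$ and $k\ge1$, this gives
$$s_t\le K(s_{t-k}-s_t)+K\vartheta^t.$$
Hence $s_t$ decays exponentially, contradicting $\operatorname{rate}(y_i)=1$. The claim follows.

Multiply $V^\infty$ by a positive power of $z-1$ whose exponent exceeds all $m_i$ defined so far. For $i\in I_\infty$, let $m_i$ be the order of vanishing of $V_i^\infty$ at $1$.

Let $\Delta(z)$ be diagonal, with entries $(1-z)^{m_i}$ on $I_0$ and $(z-1)^{m_i}$ on $I_1$. For $\zeta\in\mathbb T$, write
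$$Y(\zeta z)=P^\zeta(z)+\Delta(z)\tilde Y^\zeta(z).$$
Here $P_i^\zeta$ is the Taylor polynomial of degree $m_i-1$ at $z=1$, defined through the finite moments, and $P_i^\zeta=0$ if $m_i\le0$. For $m_i\ge1$,
$$\tilde Y_i^\zeta(z)=\sum_t\zeta^ty_{i,t}\sum_{j=0}^{t-m_i}\binom{t-1-j}{m_i-1}z^j,\tag{10}$$
and the coefficients of this series tend to zero.

It follows that $(1-x)\tilde Y^\zeta(x)$ is bounded as $x\uparrow1$ and tends to zero on $I_1$. The function $\tilde Y:=\tilde Y^1$ is nonnegative on $[0,1)$. By the choice of $m_i$, its entries are unbounded on $I_0$ and tend to infinity on $I_1\setminus I_\infty$.

**Step 3: Local solutions.** The rational column space of $\Delta(z)^{-1}V(\zeta z)$ has a basis that is regular and of full column rank at $z=1$, by the local Smith form. Hence there is a rational projector $Q_\zeta(z)$ onto it that is regular at $1$. We take $Q_1$ real.

The function $(\mathrm{Id}-Q_\zeta)\tilde Y^\zeta$ is unchanged when $Y$ is replaced by $Y^0$, with $P^\zeta$ fixed. It is therefore meromorphic at $1$, and by Step 2 its pole is at most simple. If $c^\zeta$ is any limit point of $(1-x)\tilde Y^\zeta(x)$ as $x\uparrow1$, then
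$$U^\zeta=(\mathrm{Id}-Q_\zeta)\Big(\tilde Y^\zeta-\frac{c^\zeta}{1-z}\Big)$$
is holomorphic at $1$. Define $\hat Y^\zeta$ near $\zeta$ by
$$\hat Y^\zeta(\zeta z)=P^\zeta(z)+\Delta(z)\Big(\frac{c^\zeta}{1-z}+U^\zeta(z)\Big).\tag{11}$$
Then $\hat Y^\zeta-Y^0$ lies in the range of $V$. For $i\in I_1$ we have $c_i^\zeta=0$, so $\hat Y^\zeta_i(\zeta z)$ is regular at $1$ with Taylor polynomial $P_i^\zeta$.

Put $x_T=e^{-1/T}$, and restrict $T$ to a sequence of integers tending to infinity along which $(1-x_T)\tilde Y(x_T)$ converges. Call the limit $c^1$. Let $\mathcal L$ be the range of $Q_1(1)$. Since $Q_1(x)-Q_1(1)=O(1-x)$,
$$v(x):=Q_1(1)\Big(\tilde Y(x)-\frac{c^1}{1-x}\Big)=\tilde Y(x)-\frac{c^1}{1-x}+O(1)\qquad(x\uparrow1).\tag{12}$$
The space $\mathcal L$ also contains $v^\infty=(\Delta^{-1}V^\infty)(1)$, which is positive on $I_\infty$. If $I_\infty$ is empty, take $v^\infty=0$.

Choose a real polynomial $p$ with $p(1)=1$ such that $pQ_1$ is polynomial. For $v\in\mathcal L$, put $V_v=\Delta pQ_1v$. Then $R_IV_v=0$ and $(pQ_1v)(1)=v$.

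**Step 4: Margins.** Below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with positive constants independent of $t$ and $T$.

First, there is a Bohl sequence $b^0\in\mathfrak B_0$ with
$$b^0_{i,t}\asymp(1+t)^{|m_i|}\quad(i\in I_0),\qquad b_i^0=0\quad(i\in I_1).\tag{13}$$
In the bounded case, $m_i=0$ on $I_0$. By (11) and (P), every limit point of $(1-x)\tilde Y(x)$ is then a nonnegative constant sequence in $\mathfrak B_0$ that vanishes on $I_1$. For each $i\in I_0$, one of these is positive at $i$. Their sum satisfies (13).

In the unbounded case, $m_i\ge1$ on $I_1$. Add up (12) at points where the individual $\tilde Y_i$, $i\in I_0$, are large. This gives $v\in\mathcal L$ and $K\ge0$ such that $v+Kc^1$ is positive on $I_0$. By (P), the polar part of $K\hat Y^1+V_v/(1-z)$ at $1$ generates a sequence in $\mathfrak B_0$. It vanishes on $I_1$, and on $I_0$ it is a polynomial in $t$ of degree $|m_i|$ with positive leading coefficient. A shift of it satisfies (13).

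Second, put $v^T=T^{-1}(v(x_T)+Kv^\infty)$ with a large fixed $K$. By (12), $v^T\to0$, and for large $T$,
$$(pQ_1v^T)_i(1/x_T)\asymp T^{-1}(1+\tilde Y_i(x_T))\qquad(i\in I_1).$$
Here $K$ provides the lower bound on $I_\infty$, and the divergence of $\tilde Y_i$ provides it on the rest of $I_1$. Define
$$\eta_i(T)=T^{-1-m_i}(1+\tilde Y_i(x_T))=o(T^{-m_i})\qquad(i\in I_1).$$
On $I_1$, the entries of $V_{v^T}$ are polynomials of bounded degree. A fixed shift of the sequence generated by $V_{v^T}(z)/(1-x_Tz)$ is therefore a Bohl sequence $b^T\in\mathfrak B_0$ with
$$b^T_{i,t}\asymp\eta_i(T)e^{-t/T}\quad(i\in I_1),\qquad|b^T_{i,t}|\lesssim\|v^T\|\,b^0_{i,t}\quad(i\in I_0).\tag{14}$$

**Step 5: The asymptotic profile.** Fix $\delta\in(0,1)$. The group generated by $\Sigma$ is finitely generated and abelian. It therefore has a finite subset $\Lambda_0$ such that
$$\kappa_\zeta:=|\Lambda_0\cap\zeta\Lambda_0|/|\Lambda_0|\ge1-\delta\qquad(\zeta\in\Sigma).$$
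Let $\Lambda$ be the support of $\kappa$. For every integer $t$,
$$\sum_{\zeta\in\Lambda}\kappa_\zeta\zeta^t=\frac1{|\Lambda_0|}\Big|\sum_{\zeta\in\Lambda_0}\zeta^t\Big|^2\ge0.$$
Pass to a subsequence of $T$ along which $c^\zeta=\lim(1-x_T)\tilde Y^\zeta(x_T)$ exists for all $\zeta\in\Lambda$. For $i\in I_0$, we have $|c_i^\zeta|\le c_i^1$ and
$$\sum_\zeta\kappa_\zeta c_i^\zeta\zeta^{-t}=\lim_T(1-x_T)^{1-m_i}\sum_jy_{i,j}x_T^j\sum_\zeta\kappa_\zeta\zeta^{j-t}\ge0.\tag{15}$$

Set $\kappa'_\zeta=1$ on $\Sigma$ and $\kappa'_\zeta=\kappa_\zeta$ elsewhere. By Hermite interpolation, choose $Y^\infty=Y^0+VF$, with $F$ rational and with finite poles only in $\Lambda$, that agrees to high order with
$$Y^0+\kappa'_\zeta(\hat Y^\zeta-Y^0)$$
at each $\zeta\in\Lambda$. Take real parts of its coefficients. This preserves the leading polar coefficients and the Taylor polynomials used below, because they are conjugation-symmetric. Put $d=y-y^\infty\in\mathfrak B_0$.

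For $i\in I_1$, equation (11) shows that $Y_i^\infty$ has no pole on the closed disk. Thus $y_i^\infty$ decays exponentially. Matching of Taylor polynomials gives
$$\sum_tt^j\zeta^td_{i,t}=0\qquad(i\in I_1,\ \zeta\in\Sigma,\ 0\le j<m_i).\tag{16}$$
For $i\in I_0$, the poles of $Y_i^\infty$ give
$$y^\infty_{i,t}=\frac{t^{|m_i|}}{|m_i|!}\Big(\sum_\zeta\kappa'_\zeta c_i^\zeta\zeta^{-t}+o(1)\Big).$$
By (15), there is a constant $K_0$, independent of $\delta$, such that
$$y^\infty_{i,t}\ge-K_0\delta\,b^0_{i,t}\qquad(i\in I_0,\ t\text{ large}).\tag{17}$$
By (P), $y^\infty$ is the sum of a Bohl sequence in $\mathfrak B_0$ and a remainder of rate less than one.

**Step 6: The transition.** The following estimate is proved in Appendix C. Its constants may depend on $\delta$.

**Lemma 6.** *There is a constant $K_1$ such that, for all large $T$, there are a finitely supported $g^T\in\mathfrak B_0$ and weights $\chi_t\in[0,1]$, equal to one for $t\le T$, with the following properties. The sequence $g^T-\chi d$ is supported in $[T,K_1T]$, and*
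$$|g^T_{i,t}-\chi_td_{i,t}|\lesssim\begin{cases}T^{|m_i|},&i\in I_0,\\ \eta_i(T),&i\in I_1.\end{cases}$$

For a large constant $K_2$, define
$$y^T=y^\infty+g^T+K_2b^T=\chi y+(1-\chi)y^\infty+(g^T-\chi d)+K_2b^T.$$
By (14), (17) and Lemma 6, there is a constant $K_3$ such that, for all large $T$,
$$y^T_{i,t}-\chi_ty_{i,t}\asymp\eta_i(T)e^{-t/T}\qquad(i\in I_1),\tag{18}$$
$$y^T_{i,t}\ge-\big((K_0+1)\delta+K_3\mathbf 1_{[T,K_1T]}(t)\big)b^0_{i,t}\qquad(i\in I_0).$$

Average $y^T$ over more than $K_3/\delta$ large values of $T$ whose intervals $[T,K_1T]$ are disjoint, and add $(K_0+3)\delta b^0$. Call the result $y'$. Then $y'-y\in\mathfrak B_0$. Moreover, $y'_i\ge\delta b_i^0$ on $I_0$, and $y'_{i,t}\ge ce^{-t/T_0}$ on $I_1$ for some $c>0$, where $T_0$ is the smallest value used.

Let $h$ equal the remainder from Step 5 on $I$ and the original sequence outside $I$. Its rate is less than one and independent of $T_0$. For large $T_0$, properties 1 and 2 therefore hold with $\mu=e^{-1/T_0}$.

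The sequences $(1-\chi)d$ and $g^T-\chi d$ vanish before time $T$ and are bounded by a fixed polynomial in $t$. Together with (14), this gives $|y^T-y|_\lambda\to0$. Choosing first $\delta$ small and then $T_0$ large proves the approximation claim.

Finally, let the full sequence $y$ be bounded, and let $i\in I$ satisfy $y_{i,t}\to0$. Then $i\in I_1$, so $y'_i$ decays exponentially. If also $\|y_i\|_2<\infty$, then (18) gives
$$\|y_i^T-y_i\|_2\lesssim\|y_i\mathbf 1_{t>T}\|_2+\sqrt T\,\eta_i(T)\to0.$$
For $m_i\ge1$, the limit follows from $\eta_i(T)=o(T^{-m_i})$. For $m_i=0$, it follows from $Y_i(x_T)=o(\sqrt T)$, which is Cauchy–Schwarz applied to the tails of $y_i$. Since $b_i^0=0$, the same convergence holds for $y'_i$. ∎

## Appendix C: Proof of Lemma 6

The generating function $D$ of $d$ takes values in the range of $V$. If $V$ has no columns, then $d=0$ and there is nothing to prove. Otherwise, the task is to cut off $d$ while keeping the error in each coordinate proportional to the size of that coordinate. All constants below are independent of $T$.

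**A weighted projector.** Define the diagonal matrix $W$ by
$$W_i=e^{-T}+\frac1T\sum_{t\ge T}e^{-t/T}|d_{i,t}|.$$
Put $V_W=W^{-1}V$ and
$$\Pi(z)=V_W(z)\big[V_W(1/z)^\top V_W(z)\big]^{-1}V_W(1/z)^\top.$$
This rational matrix has bounded degree, is an orthogonal projector on $\mathbb T$, and fixes $W^{-1}D$. By the Cauchy–Binet formula, its nonzero finite poles are zeros of
$$a(z)=\sum_Sw_SM_S(z)M_S(1/z),$$
where $M_S$ ranges over the nonzero maximal minors of $V$ and $w_S>0$.

Every zero $p\ne0$ of $a$ satisfies
$$\operatorname{dist}(p,\Sigma)\lesssim\big||p|-1\big|,\tag{19}$$
uniformly in the weights. To see this, suppose that $p\notin\Sigma$ and $||p|-1|\le\epsilon\operatorname{dist}(p,\Sigma)$ for a small $\epsilon$. Factoring the fixed polynomials $M_S$ gives
$$M_S(p)M_S(1/p)=|M_S(p/|p|)|^2(1+O(\epsilon)).$$
For small enough $\epsilon$, every term of $a(p)$ has positive real part, so $a(p)\ne0$.

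**Removing the poles.** Let $\beta(z)=\prod_p(z-p)/(1-\bar pz)$, where the product runs over the poles of $\Pi$ with $|p|\le1-2/T$, repeated according to order. The zeros of $a$ are symmetric under $p\mapsto1/\bar p$. Hence all finite poles of $\beta\Pi$ are zeros of $a$ with $|p|>1-2/T$.

Fix a smooth, nonzero function $\phi\ge0$ supported in $[1,2]$. For each finite pole $p$ of $\beta\Pi$, define
$$k_p(z)=\frac{\sum_j\phi(j/T)(z/p)^j}{\sum_j\phi(j/T)},\qquad\text{so that }k_p(p)=1.$$
Write $p=\zeta e^{\omega/T}$, with $\zeta\in\Sigma$ nearest to $p$ and $|\operatorname{Im}\omega|\le\pi T$. For large $T$ we have $\operatorname{Re}\omega\ge-3$, and (19) gives $|\omega|\lesssim|\operatorname{Re}\omega|$. The $j$-th coefficient of $k_p$ is therefore
$$T^{-1}\zeta^{-j}\phi_p(j/T),\tag{20}$$
where $\phi_p(s)$ is a bounded multiple of $\phi(s)e^{-\omega s}$. Each derivative of $\phi_p$ is bounded uniformly in $p$ and $T$.

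In particular, the coefficients of $k_p$ have bounded absolute sum. Two summations by parts give $|k_p'(z)|\lesssim T(1+T|z-\zeta|)^{-2}$ on $\mathbb T$, so $k_p$ has bounded total variation there.

Let $\Gamma=\prod_p(1-k_p)$, over the finite poles of $\beta\Pi$ repeated according to order, and set
$$\Phi=\Gamma\beta\Pi.$$
This is a real polynomial matrix of degree at most $KT$, for an integer constant $K$. The entries of $\beta\Pi$ have bounded degree and modulus at most one on $\mathbb T$. Their real and imaginary parts thus have boundedly many monotone pieces, and hence bounded total variation. So $\Phi$ also has bounded total variation, and integration by parts gives
$$\|\Phi_j\|\lesssim1/j\qquad(j\ge1).\tag{21}$$

**The cutoff.** Let $f$ be the two-sided coefficient sequence of $W^{-1}D/\beta$ in the annulus $1-2/T<|z|<1$. Each factor of $1/\beta$ expands there as
$$-\bar p+(1-|p|^2)\sum_{j\ge1}p^{j-1}z^{-j}.$$
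The absolute sum of these coefficients with weights $e^{j/T}$ is bounded, because $1-|p|e^{1/T}\ge(1-|p|)/2$. Since $f_t$ involves only values of $d$ at times at least $t$,
$$\sum_{t\ge T}e^{-t/T}\|f_t\|\lesssim\sum_{t\ge T}e^{-t/T}\|W^{-1}d_t\|\lesssim T.\tag{22}$$

Let $\chi_t=1$ for all integers $t\le(K+1)T$, and let it decrease linearly to zero over the next $T$ steps and remain zero. With $*$ denoting convolution, define
$$g^T=W\Phi*(\chi f).$$
Since $W\Phi*f=\Gamma*d$,
$$g_t^T-\chi_t(\Gamma*d)_t=W\sum_j\Phi_j(\chi_{t-j}-\chi_t)f_{t-j}.\tag{23}$$
The right-hand side vanishes unless $(K+1)T<t\le K_1T$, where $K_1=2K+2$. Thus $g^T$ is finitely supported and vanishes for $t<0$. As $R_IW\Phi=0$, it lies in $\mathfrak B_0$.

In (23), only indices $t-j\in[T,K_1T]$ contribute, and $|\chi_{t-j}-\chi_t|\le j/T$. By (21) and (22), the $i$-th component of (23) is $O(W_i)$.

The remaining error is $\chi(\Gamma*d-d)$, which is supported in $[T,K_1T]$. The polynomial $\Gamma-1$ is a sum of boundedly many terms, each equal to some $k_p$ times a polynomial with bounded absolute coefficient sum. It therefore suffices to bound $W_i$ and $(k_p*d_i)_t$ for $t\le K_1T$.

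If $m_i\le0$, then by (20) both are at most a constant times
$$e^{-T}+T^{-1}\sum_je^{-j/T}|d_{i,j}|.$$
This is $O(T^{|m_i|})$ on $I_0$ and $O(\eta_i(T))$ on $I_1$.

If $m=m_i\ge1$, write
$$(k_p*d_i)_t=T^{-1}\zeta^{-t}\sum_j\phi_p\big((t-j)/T\big)\zeta^jd_{i,j}.$$
By (16), we may subtract from $j\mapsto\phi_p((t-j)/T)$ its Taylor polynomial of degree $m-1$ at $j=0$. The remainder is $O(\min\{(j/T)^m,(j/T)^{m-1}\})$. Consequently,
$$W_i+|(k_p*d_i)_t|\lesssim e^{-T}+T^{-1-m}\sum_jj^{m-1}\min\{j,T\}\,|d_{i,j}|\lesssim\eta_i(T).$$
For the last inequality, use $|d_i|\le y_i+|y_i^\infty|$ and the exponential decay of $y_i^\infty$. For $t\ge4m$, the inner sum in (10) at $z=x_T$ is at least a constant times $t^{m-1}\min\{t,T\}$, which bounds the contribution of $y_i$ by a constant times $1+\tilde Y_i(x_T)$. ∎
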